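# How Much Regularization Helps Against Poisoning Attacks: Sharp Regret Bounds for Distributionally-Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare regularized logistic regression with the best possible defence against a poisoning attack, dataset by dataset. The clean distribution is known to lie within Wasserstein distance $\rho$ of the training data, and the regret of a model is its largest excess loss over all such distributions. Suppose that some model has regret at most $r$. We prove that penalizing the dual norm with weight $\rho$, which is the distributionally-robust choice, gives regret $O(r\log(1/r))$, while the weight $\rho/2$ gives $O(r\sqrt{\log(1/r)})$. The constants do not depend on the data, the dimension, the norm, or the radius. We show that both bounds are sharp and determine the transition between them. No choice of weight improves on the second bound, even if it is made after seeing the data. Without regularization, the regret can be arbitrarily large.

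## 1 Introduction

An adversary who inserts or alters training records can steer the model that is learned from them [2]. The learner then sees one distribution and is judged on another. If the strength of the attack is limited, the data still confine the clean distribution to a known set, and a defence is a rule for selecting a model that performs well throughout that set.

Farokhi [1] takes this set to be a Wasserstein ball of radius $\rho$. He shows that the training loss plus $\rho$ times the Lipschitz constant of the loss bounds the clean loss, and he proposes to minimize this bound. For logistic regression, the resulting penalty is a multiple of the dual norm of the parameters. His theorem certifies the trained model but does not compare it with any other. This leaves a natural question: *given the same poisoned data and the same radius, how much better could the best defence have done, and is $\rho$ the right weight?*

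In this paper, we answer the question for logistic regression. We measure a model by its regret, that is, its worst excess loss over the ball. Consider all datasets and radii for which some model has regret at most $r$. As $r\to0$, the largest regret of the regularized model on these instances is as follows.

| Weight of the penalty | Largest regret |
|---|---|
| $0$ | $\infty$ |
| $\kappa\rho$, with $0<\kappa<1$ fixed | $\Theta\big(r\sqrt{\log(1/r)}\big)$ |
| $\kappa\rho$, with $\kappa\ge1$ fixed | $\Theta\big(r\log(1/r)\big)$ |
| best weight for each dataset | $\Theta\big(r\sqrt{\log(1/r)}\big)$ |

Thus one convex program is nearly optimal on every dataset. However, the distributionally-robust weight sits exactly where the guarantee deteriorates. Halving it gives, in the worst case, the same order as perfect tuning.

Section 2 reviews earlier work, and Section 3 defines the regret. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5. Section 6 gives two examples, and Section 7 closes with open questions.

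## 2 Related Work

Wasserstein-robust logistic regression was introduced in [3], and its equivalence with norm regularization is developed in [3, 4, 5]. Regularization as a defence against poisoning is studied in [1] and, through optimized attacks, in [6]. Excess loss bounds for Wasserstein-robust learning appear in [7, 8, 9]. In our setting they give $2\rho\|\theta_{\mathbb P}\|_*$, where $\theta_{\mathbb P}$ is the best model for the clean distribution. Such bounds can be minimax optimal over classes of problems, but on a particular dataset they can be of the order of the square root of the achievable regret (Section 6).

Minimizing regret under distribution shift is advocated in [10] and studied for Wasserstein balls in [11, 12]. Fiechtner and Blanchet [12] derive small-radius expansions for Wasserstein orders above one. For max-affine losses, they show that evaluating the regret is NP-hard and give a convex relaxation with an additive error proportional to the radius. The closest work is that of Nietert and Kuhn [13], on least squares and the 2-Wasserstein distance. They show that the distributionally-robust model has the instance-optimal rate as the radius tends to zero, and the minimax rate at a fixed radius under an effective-rank condition. Our comparison is multiplicative and holds for each dataset at each radius. We know of no published guarantee of this kind for logistic regression.

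Three ingredients of our proofs have earlier sources. Sending a vanishing mass to infinity is the standard extremal construction of [4, 5]. The multiplicative control of the logistic curvature is due to Bach [14]. Reflecting an unfavourable scenario is the idea behind the midpoint approximation for minimax regret [15]. A Wasserstein ball is not symmetric about its centre, so we reflect the competing model instead.

## 3 Wasserstein Distance and Regret

The logistic loss of a model $\theta\in\mathbb R^p$ on a record $(x,y)\in\mathbb R^p\times\{-1,1\}$ is $\phi(\theta^\top z)$, where $z=yx$ and $\phi(s)=\log(1+e^{-s})$. All distributions below are laws of $z$ with finite first moment. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Wasserstein distance $\mathfrak W(\mathbb P,\mathbb D)$ is the minimum of $\mathbb E\|z'-z\|$ over all couplings of $z'\sim\mathbb P$ and $z\sim\mathbb D$.

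Modifying the features therefore costs $\|x'-x\|$, and flipping a label costs $2\|x\|$. Forbidding flips changes nothing, since any displacement of $z$ can be produced by displacing $x$. Unlike in the regression examples of [1], the features are not confined to a bounded set.

Let $\mathbb D$ be the distribution seen by the learner, typically the empirical distribution of the poisoned data. For $\rho>0$, let $\mathcal B=\{\mathbb P:\mathfrak W(\mathbb P,\mathbb D)\le\rho\}$. Membership in such a ball is all that the method of [1] uses about the clean distribution. Define
$$J_{\mathbb P}(\theta)=\mathbb E^{\mathbb P}\{\phi(\theta^\top z)\},\qquad \mathfrak R(\theta)=\sup_{\mathbb P\in\mathcal B}\Big[J_{\mathbb P}(\theta)-\inf_{\theta'}J_{\mathbb P}(\theta')\Big],\qquad r^*=\inf_\theta\mathfrak R(\theta).$$
No defence that returns a linear model can guarantee an excess loss below $r^*$ throughout $\mathcal B$, whatever its computational cost. Note that $r^*\le\mathfrak R(0)\le\log2$. We compare $r^*$ with the regret of any minimizer
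$$\hat\theta_\kappa\in\arg\min_\theta\big[J_{\mathbb D}(\theta)+\kappa\rho\|\theta\|_*\big].\tag{1}$$
The loss has Lipschitz constant $\|\theta\|_*$ in $z$, so $\kappa=1$ is the prescription of [1], and
$$|J_{\mathbb P}(\theta)-J_{\mathbb D}(\theta)|\le\rho\|\theta\|_*\quad\text{for }\mathbb P\in\mathcal B.\tag{2}$$

Write $\psi(s)=-\phi'(s)=1/(1+e^s)$. The function $\phi''$ is even and decreases in $|s|$. We also use
$$\phi(s)=\phi(-s)-s,\quad \psi(s)+\psi(-s)=1,\quad \phi''(s)\le e^{-|s|},\quad \phi''(s)\le e^{|a|}\phi''(s+a).\tag{3}$$
The letter $C$ denotes universal constants that may change from line to line. For $r\in(0,1]$, put
$$\Lambda=\log(e/r),\qquad \Phi_\kappa(r)=\frac{r\Lambda}{\sqrt{1+(1-\kappa)_+\Lambda}}.$$

Our first lemma records what can be done with a few distant records.

**Lemma 1.** *For any distribution $\mathbb G$, radius $\rho'>0$, and models $\theta,\theta'$,*
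$$\sup_{\mathfrak W(\mathbb P,\mathbb G)\le\rho'}[J_{\mathbb P}(\theta)-J_{\mathbb P}(\theta')]\ge J_{\mathbb G}(\theta)-J_{\mathbb G}(\theta')+\rho'\min_{0\le\alpha\le1}\|\theta-\alpha\theta'\|_*.$$
*The minimum is at least $\|\theta\|_*-\|\theta'\|_*$.*

*Proof.* Let $\|\nu\|\le1$, and replace $z\sim\mathbb G$ by $z-\rho'\nu/\epsilon$ with probability $\epsilon$. As $\epsilon\to0$, the change in the difference of the two losses tends to
$$\rho'\big[(\theta^\top\nu)_+-(\theta'^\top\nu)_+\big]\ge\rho'\min_{0\le\alpha\le1}(\theta-\alpha\theta')^\top\nu .$$
Maximize over $\nu$ and apply the minimax theorem. The last claim is the triangle inequality. ∎

## 4 Regret of Regularized Logistic Regression Under Poisoning Attacks

We first show that a model has small regret if it is close to a good model, both in norm and in training loss. We then show that $\hat\theta_\kappa$ is close in this sense to every good model. Throughout the section, $\theta$ is a model with $\mathfrak R(\theta)\le r$, where $r\in(0,1]$.

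### 4.1 Stability of the Regret

Fix a direction $\delta\in\mathbb R^p$. For $z\sim\mathbb D$, set $s=\theta^\top z$ and $w=\delta^\top z$, and define
$$A=\rho\|\theta\|_*,\qquad A_\delta=\rho\|\delta\|_*,\qquad h_t(s,w)=\phi(s+tw)-\phi(s),\qquad g(t)=\mathbb E\{h_t(s,w)\}.$$
The function $g(t)=J_{\mathbb D}(\theta+t\delta)-J_{\mathbb D}(\theta)$ is convex, with $g(0)=0$ and $g\ge-r$.

A *score attack* is a random variable $s'$, defined jointly with $z$, whose cost $\mathbb E|s'-s|$ is at most $A$. Its *gain* for a function $F$ is $\mathbb E\{F(s',w)-F(s,w)\}$. Let $U(F)$ be the supremum of the gain over all score attacks.

Every score attack is realized by a distribution in $\mathcal B$. This is trivial if $\theta=0$. Otherwise, take a unit vector $\nu$ with $\theta^\top\nu=\|\theta\|_*$ and let $z'=z+(s'-s)\nu/\|\theta\|_*$. Then $w'=\delta^\top z'$ satisfies
$$|w'-w|\le|s'-s|A_\delta/A.\tag{4}$$
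Conversely, every $\mathbb P\in\mathcal B$ induces a score attack with $\mathbb E|w'-w|\le A_\delta$. Since $h_t$ is $|t|$-Lipschitz in $w$, these two observations give, respectively,
$$U(-h_t)\le r+g(t)+|t|A_\delta\quad\text{for all }t\in\mathbb R,\tag{5}$$
$$\mathfrak R(\theta+\delta)\le r+g(1)+A_\delta+U(h_1).\tag{6}$$

Our task is to bound $U(h_1)$ by means of (5). For a parameter $\eta\in(0,1/2]$, define
$$H=\{|w|>\eta(1+|s|),\ sw\ge-w^2/2\},\qquad Z=\mathbb E\{|w|\mathbf 1_H\},\qquad t=\tfrac12\min\{1,1/(\eta\Lambda)\}.$$
From now on $t$ has this value. By (3), $h_a(-s,-w)=h_a(s,w)+aw$ for every $a$. Gains and second differences are therefore unchanged when the signs of all scores and of $w$ are reversed, and we may assume $w>0$ when estimating them. Records with $w=0$ contribute nothing and are not moved.

The next lemma shows that the records in $H$ are cheap to exploit.

**Lemma 2.** $U(-h_1)\ge\min\{Z/4,\ \eta A/12\}$.

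*Proof.* Let $\bar s=-w-2\operatorname{sign}(w)$. On $H$,
$$|\pm\bar s-s|\le|w|+2+|s|\le3|w|/\eta.\tag{7}$$
For $w>0$, we have $-h_1(s,w)=\int_0^w\psi(s+\zeta)\,d\zeta$. This is at most $\int_{-w/2}^{w/2}\psi=w/2$, because $s\ge-w/2$. On the other hand, $-h_1(\bar s,w)\ge w\psi(-2)\ge3w/4$. Moving every score in $H$ to $\bar s$ thus gains at least $Z/4$ and costs at most $3Z/\eta$. If $Z>0$, perform this move with probability $\min\{1,\eta A/(3Z)\}$. ∎

Outside $H$, the curvature of the loss behind $\theta$ is controlled by the curvature ahead of it. The logarithm enters at this step.

**Lemma 3.** *For $0<\epsilon\le1$, we have $\mathbb E\{(h_{\epsilon t}+h_{-\epsilon t})\mathbf 1_{H^c}\}\le C\epsilon^2\big(r+t\,g(1)_+\big)$.*

*Proof.* For $a\ge0$, direct computation gives
$$K_a(s):=\phi(s+a)+\phi(s-a)-2\phi(s)=\log\big(1+y_a\phi''(s)\big),\qquad y_a=4\sinh^2(a/2)\le e^a.$$
Let $w>0$ and $a=tw$. Then $h_{\epsilon t}+h_{-\epsilon t}=K_{\epsilon a}(s)$ and $h_{2t}-2h_t=K_a(s+a)\ge0$. A record outside $H$ falls in one of two cases:

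(i) $s<-w/2$, so that $s\le s+a\le0$;

(ii) $w\le\eta(1+|s|)$, so that $a\le(1+|s|)/(2\Lambda)$.

In both cases $a\le1+|s|$, and hence $y_a\phi''(s)\le e$. Since $y_{\epsilon a}\le\epsilon^2y_a$, and $\xi\le3\log(1+\xi)$ on $[0,e]$, we get $K_{\epsilon a}(s)\le3\epsilon^2K_a(s)$.

We claim that $K_a(s)\le eK_a(s+a)+r$. In case (i), this follows from $\phi''(s)\le\phi''(s+a)$. In case (ii) with $1+|s|\le2\Lambda$, we have $a\le1$, and it follows from $\phi''(s)\le e\phi''(s+a)$. In case (ii) with $1+|s|>2\Lambda$,
$$K_a(s)\le e^{a-|s|}\le e^{1-(1+|s|)/2}\le e^{1-\Lambda}=r.$$
Finally, $\mathbb E\{h_{2t}-2h_t\}=g(2t)-2g(t)\le2t\,g(1)+2r$. ∎

We now convert an attack that favours $\theta$ over $\theta+\delta$ into one that favours the reflected model $\theta-t\delta$ over $\theta$.

**Lemma 4.** $U(h_1)\le Z+108\,U(-h_{-t})/t$.

*Proof.* Take any score attack $s'$, and let $w>0$. Since $h_1$ increases in $s$, we may assume $s'\ge s$. The gain of the record is
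$$\gamma=\int_0^w\!\!\int_s^{s'}\phi''(\xi+\zeta)\,d\xi\,d\zeta\le\min\{w,\ s'-s\}.$$
The records in $H$ thus contribute at most $Z$. We leave them fixed in the new attack. For each other record, we construct a move $s''\ge s$ of expected length at most $s'-s$ and expected gain at least $t\gamma/108$ for $-h_{-t}$. That gain is
$$\gamma'=t\int_0^w\!\!\int_s^{s''}\phi''(\xi-t\zeta)\,d\xi\,d\zeta.$$

If $s\ge0$ or $w\le1$, take $s''=s'$. In the first case $|\xi-t\zeta|\le\xi+\zeta$, and in the second case these two arguments of $\phi''$ differ by at most $2$. Either way, $\gamma'\ge e^{-2}t\gamma$.

Suppose now that $s<0$ and $w>1$. Then $w<2|s|$, since otherwise the record would lie in $H$. Set $s''=w$ with probability $\pi=\min\{1,(s'-s)/(3|s|)\}$, and $s''=s$ otherwise. The expected length is at most $s'-s$. Since $t\le1/2$, the expected gain is at least
$$\pi tw\,[\psi(0)-\psi(1/2)]\ge\pi tw/9.$$
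It remains to check that $\gamma\le12\pi w$. If $s'-s\ge|s|/4$, this follows from $\gamma\le w$. Otherwise, $12\pi w=4w(s'-s)/|s|$. If $w\ge|s|/4$, we use $\gamma\le s'-s$. If $w<|s|/4$, then $\xi+\zeta\le-|s|/2$ throughout the integral, so
$$\gamma\le w(s'-s)e^{-|s|/2}\le w(s'-s)/|s|.\qquad∎$$

Together, the three lemmas give the stability estimate.

**Theorem 1.** *If $\mathfrak R(\theta)\le r$ and $B\ge\max\{r,\ \rho\|\delta\|_*,\ J_{\mathbb D}(\theta+\delta)-J_{\mathbb D}(\theta)\}$, then*
$$\mathfrak R(\theta+\delta)\le C\big(B+\sqrt{Br\Lambda}\big).$$

*Proof.* By (5), $U(-h_1)\le3B$. Lemma 2 then gives $A\le36B/\eta$ or $Z\le12B$. In the first case $U(h_1)\le A\le36B/\eta$, because $h_1$ is $1$-Lipschitz in $s$.

In the second case, use $h_t+h_{-t}\le t|w|$ on $H$ and Lemma 3 outside $H$. This gives $g(t)+g(-t)\le C(r+tB)$. As $g(t)\ge-r$, inequality (5) yields $U(-h_{-t})\le C(r+tB)$. By Lemma 4,
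$$U(h_1)\le C(B+r/t)\le C(B+r\eta\Lambda).$$

In both cases, (6) gives $\mathfrak R(\theta+\delta)\le C(B/\eta+r\eta\Lambda)$. Choose $\eta=\min\{1/2,\sqrt{B/(r\Lambda)}\}$. ∎

### 4.2 The Regularized Model

To apply Theorem 1, we must know that the penalty cannot shrink a good model very far. The following lemma shows this.

**Lemma 5.** *Let $\Gamma=\rho(\|\theta\|_*-\|\theta'\|_*)>0$, and suppose that $J_{\mathbb D}(\theta')-J_{\mathbb D}(\theta)\le k\Gamma$ with $k\ge1$. Then $\Gamma\le Ck^2r\Lambda$.*

*Proof.* Since $\Gamma\le A$, we may assume $r\le A/200$. Put $T=1/(200k)$, and use the notation of Section 4.1 with $\delta=T(\theta'-\theta)$ and $\eta=1/2$. Then
$$g(1)\le\Gamma/200,\qquad A_\delta\le A/100,\qquad t\ge1/(2\Lambda).$$
By (5), $U(-h_1)\le A/50$. Lemma 2 now forces $Z\le4A/50$, so $6Z\le A/2$.

Let $\mathbb G_+$ and $\mathbb G_-$ realize the attacks that move every score in $H$ to $\bar s$ and to $-\bar s$, respectively. By (7), both lie within $\rho/2$ of $\mathbb D$. By (4), each changes $w$ by at most $0.06|w|$.

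Let $a\in(0,1]$. Apply Lemma 1 at $\mathbb G_+$ with radius $\rho/2$. Using the convexity of the norm, we get
$$r\ge J_{\mathbb G_+}(\theta)-J_{\mathbb G_+}(\theta+a\delta)+aT\Gamma/2 .$$
We also have $r\ge J_{\mathbb G_-}(\theta)-J_{\mathbb G_-}(\theta-a\delta)$. Add these inequalities. A record in $H$ contributes at least
$$-h_a(\bar s,w)-h_{-a}(-\bar s,w)-0.12\,a|w|\ge a|w|\,[\psi(-2)-\psi(2)-0.12]\ge0$$
to the right side. A record outside $H$ contributes $-(h_a+h_{-a})$. Taking $a=\epsilon t$ and applying Lemma 3, we obtain
$$\epsilon tT\Gamma/2\le2r+C_1\epsilon^2(r+t\Gamma)$$
for a universal $C_1\ge1$. With $\epsilon=T/(4C_1)$, this gives $\epsilon tT\Gamma/4\le3r$, which proves the claim. ∎

We can now prove the main guarantee.

**Theorem 2.** *For every dimension, norm, distribution $\mathbb D$, radius $\rho>0$, and $\kappa>0$, if $r^*\le r$ with $r\in(0,1]$, then*
$$\mathfrak R(\hat\theta_\kappa)\le C(\kappa^{-1}+\kappa^3)\,\Phi_\kappa(r).$$
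*In particular, $\mathfrak R(\hat\theta_{1/2})\le Cr\sqrt{\log(e/r)}$ and $\mathfrak R(\hat\theta_1)\le Cr\log(e/r)$.*

*Proof.* By continuity in $r$, we may assume $r>r^*$ and choose $\theta$ with $\mathfrak R(\theta)\le r$. Set
$$G=J_{\mathbb D}(\hat\theta_\kappa)-J_{\mathbb D}(\theta),\qquad\Gamma=\rho(\|\theta\|_*-\|\hat\theta_\kappa\|_*).$$
The regret bound on $\theta$ and optimality in (1) give $-r\le G\le\kappa\Gamma$. By Lemma 1, there is an $\alpha\in[0,1]$ with
$$d:=\rho\|\theta-\alpha\hat\theta_\kappa\|_*\le r+G.$$
Let $d'=\rho(1-\alpha)\|\hat\theta_\kappa\|_*$. The triangle inequality gives $\Gamma\le d-d'$ and
$$\rho\|\hat\theta_\kappa-\theta\|_*\le d+d'\le2d-\Gamma\le2(r+G)+r/\kappa.\tag{8}$$

We have two bounds on $G$. First, $G\le\kappa d\le\kappa(r+G)$, so $(1-\kappa)_+G\le r$. Second, if $G>0$, then Lemma 5 with $k=\max\{1,\kappa\}$ gives $G\le Ck^3r\Lambda$. Combining them,
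$$G\le Ck^3r\Psi,\qquad\text{where }\Psi=\frac{\Lambda}{1+(1-\kappa)_+\Lambda}\in[1/2,\Lambda].$$
By (8), Theorem 1 applies to $\delta=\hat\theta_\kappa-\theta$ with $B=C(\kappa^{-1}+\kappa^3)r\Psi$. The result follows because $r\Psi\le r\sqrt{\Psi\Lambda}=\Phi_\kappa(r)$. ∎

The proofs are unchanged if records may move only along a subspace $V$, provided that $\|\theta\|_*$ is read as $\max\{\theta^\top\nu:\nu\in V,\ \|\nu\|\le1\}$. Theorem 2 therefore also covers protected features and an unpenalized intercept with trusted labels, whenever (1) has a minimizer.

## 5 Limits of Regularization

We now show that five points in the plane suffice to attain $\Phi_\kappa$. Fix $\kappa_0\in[0,1]$ and any $\ell_q$ norm on $\mathbb R^2$. Let $S$ be large. All $o(\cdot)$ terms refer to $S\to\infty$ and are uniform in the other variables. Set
$$\mu=\frac1{4\sqrt{1+(1-\kappa_0)S}},\qquad b=e^{-10S},\qquad\rho=\mu Sb.$$
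Then $\mu\le1/4$ and $\mu S\to\infty$, so $b=o(\rho)$.

Write $z=(x,e^Sc)$ and $\theta=(u,e^{-S}v)$, so that the score is $ux+vc$. We identify $\theta$ with $(u,v)$, put $\tau=u-1$, and consider the box
$$\mathcal K=\{-2\mu\le\tau\le\mu,\ |v-1|\le e^{-4S}\}.$$
The distribution $\mathbb D$ has the following three light atoms.

| $i$ | $(x_i,c_i)$ | Mass $m_i$ | Score $s_i$ on $\mathcal K$ |
|---|---|---|---|
| 1 | $(S,\,-4S)$ | $e^{3S}b$ | $-3S+\tau S+o(1)$ |
| 2 | $(-S,\,-4S)$ | $(e^{3S}-6-\kappa_0\mu)b$ | $-5S-\tau S+o(1)$ |
| 3 | $(-S/\mu,\,S/\mu-S)$ | $6\mu b$ | $-S-\tau S/\mu+o(1)$ |

The remaining mass is divided between two heavy atoms, $(x,c)=(0,1)$ and $(0,-1)$, in the ratio $\psi(-1):\psi(1)$.

The heavy atoms hold $v$ near $1$. Atoms 1 and 3 make the training loss rise steeply above $u=1$ and below $u=1-\mu$. Between these values it is almost linear, with slope $-\kappa_0\rho$. We shall see that the upper end of this interval is safe and that the penalized model stays away from it.

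The masses satisfy $\sum_i m_ix_i=\kappa_0\rho$ and $\sum_i m_i|c_i|\le9Se^{-7S}$. The average loss on the heavy atoms is minimized at $v=1$, and its second derivative is $\phi''(v)\ge1/10$ on $\mathcal K$. Let $N(u,v)=\sum_i m_i\phi(-s_i)$. Then $N(1,1)\le2b$, and $N\ge be^{\tau S}/2$ on $\mathcal K$. Applying $\phi(s_i)=\phi(-s_i)-s_i$, we find that on $\mathcal K$
$$J_{\mathbb D}(u,v)-J_{\mathbb D}(1,1)\ge\frac{(v-1)^2}{40}-\kappa_0\rho\tau+N(u,v)-3b.\tag{9}$$

The right side exceeds $5\rho$ on the boundary of $\mathcal K$. Indeed, when $|v-1|=e^{-4S}$, its first term is much larger than $\rho$. When $\tau=\mu$, we have $N/\rho\ge e^{\mu S}/(2\mu S)\to\infty$. When $\tau=-2\mu$, we have $N\ge m_3s_3=(6-o(1))\rho$.

The next lemma exhibits a good defence.

**Lemma 6.** *For large $S$, $\mathfrak R(1,1)\le24b$.*

*Proof.* Let $\mathbb P\in\mathcal B$, and couple $(x',c')\sim\mathbb P$ optimally with $(x,c)\sim\mathbb D$. Then $\mathbb E|x'-x|\le\rho$ and $\mathbb E|c'-c|\le e^{-S}\rho=o(b)$. Since $\|\theta\|_*\le2$ on $\mathcal K$, (2) and (9) show that $J_{\mathbb P}>J_{\mathbb P}(1,1)$ on the boundary of $\mathcal K$. By convexity, only competitors $(u,v)\in\mathcal K$ matter.

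We first remove $v$. We have $\partial_vJ_{\mathbb P}(u,1)=-\mathbb E\{c'\psi(ux'+c')\}$, and
$$|c'\psi(ux'+c')-c\psi(ux+c)|\le(1+|c|)\|z'-z\|.$$
The heavy atoms contribute zero to $\partial_vJ_{\mathbb D}(u,1)$. Hence
$$|\partial_vJ_{\mathbb P}(u,1)|\le9Se^{-7S}+(1+S/\mu)\rho,$$
and convexity gives $J_{\mathbb P}(u,v)\ge J_{\mathbb P}(u,1)-o(b)$. Replacing $c'$ by $c$ costs another $o(b)$. It therefore suffices to prove that $\mathbb E\{F(x')\}\le23b$, where
$$F(x')=\phi(x'+c)-\phi(ux'+c).$$
Note that $|F(x')|\le|\tau x'|$. Moreover, if $|x'|\le2S/\mu$ and both $x'+c$ and $ux'+c$ are at most $-S/2$, then (3) gives
$$F'(x')=\tau\psi(ux'+c)+[\psi(ux'+c)-\psi(x'+c)]=\tau(1+o(1)).\tag{10}$$

*Case $-2\mu\le\tau\le0$.* We claim that
$$F(x')\le|\tau|\,(|x'-x|-x)+e^{-3S}\mathbf 1_{\{x>0\}}.\tag{11}$$
For the atoms with $x\le0$, this follows from $|F(x')|\le|\tau x'|$. For atom 1 and $x'\le S$, (3) gives $F(x')\le-|\tau|x'+\phi(3S)$, which implies (11). On $[S,2S]$, the left side of (11) does not increase, by (10), and the right side does not decrease. For $x'\ge2S$, the left side is nonpositive and the right side is positive. Taking expectations,
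$$\mathbb E\{F(x')\}\le|\tau|(1-\kappa_0)\rho+b\le2(1-\kappa_0)\mu^2Sb+b\le2b.$$

*Case $0\le\tau\le\mu$.* We claim that $F(x')-F(x)\le9(\tau/\mu)|x'-x|$. This is clear when $x=0$. For a light atom with $|x'-x|\le S/4$, it follows from (10). For a longer move,
$$F(x')-F(x)\le\tau(|x'-x|+2S/\mu)\le\tau(1+8/\mu)|x'-x|.$$
Now $\mathbb E\{F(x)\}=J_{\mathbb D}(1,1)-J_{\mathbb D}(u,1)$ and $\rho/\mu=Sb$. By (9),
$$\mathbb E\{F(x')\}\le b\,\big(10\tau S+3-e^{\tau S}/2\big)\le(10\log20-7)\,b<23b.\qquad∎$$

At every good model, the slope of the training loss is too large for the penalty to balance.

**Lemma 7.** *For large $S$, if $\mathfrak R(u,v)\le\rho/10$, then $(u,v)\in\mathcal K$ and*
$$\partial_uJ_{\mathbb D}(u,v)\ge-\kappa_0\rho+bSe^{-S/16}/4.$$

*Proof.* We have $J_{\mathbb D}(u,v)\le J_{\mathbb D}(1,1)+\rho/10$. Convexity and the boundary estimate after (9) therefore place $(u,v)$ in $\mathcal K$.

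Form $\mathbb P\in\mathcal B$ by taking mass $\rho/(2S)\le m_3$ from atom 3 and increasing its $x$ by $2S$. Then
$$J_{\mathbb P}(u,v)=J_{\mathbb D}(u,v)+\frac\rho{2S}\big[s_3-\phi(-s_3)+\phi(s_3+2Su)\big].$$
The bracket equals $-S$ at $(1,1)$. If $\tau\le-\mu/4$, then (9) and $N\ge m_3\phi(-s_3)$ give
$$J_{\mathbb P}(u,v)-J_{\mathbb P}(1,1)\ge\frac{\rho}{2S}(s_3+S)-3b\ge\rho/8-o(\rho),$$
contrary to the hypothesis. Thus $\tau>-\mu/4\ge-1/16$. Using the scores in the table,
$$\partial_uJ_{\mathbb D}+\kappa_0\rho=\sum_im_ix_i\psi(-s_i)\ge bS\big(e^{-S/16}/3-e^{-S}-7e^{-3S/4}\big).$$
This proves the claim for large $S$. ∎

These two lemmas yield the lower bound.

**Theorem 3.** *There are universal constants $c_0,r_0>0$ with the following property. For every $r\in(0,r_0]$, every $\kappa_0\in[0,1]$, and every $\ell_q$ norm on $\mathbb R^2$, there are a five-point distribution $\mathbb D$ and a radius $\rho$ such that $r^*\le r$ and*
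$$\mathfrak R(\hat\theta_\kappa)\ge c_0\,\Phi_{\kappa_0}(r)\quad\text{for all }\kappa\ge\kappa_0.$$
*When $\kappa_0=0$, the same bound holds for every minimizer of $J_{\mathbb D}+\Omega$, where $\Omega$ is any real-valued penalty that is nondecreasing in the absolute value of each parameter.*

*Proof.* Choose $S$ so that $24b=r$. Then $\Lambda/10\le S\le\Lambda$, and hence $\rho/10\ge c_0\Phi_{\kappa_0}(r)$ for a universal $c_0$. Lemma 6 gives $r^*\le r$.

Suppose that $\hat\theta_\kappa=(u,v)$ has regret at most $\rho/10$. By Lemma 7, it lies in $\mathcal K$. The dual norm is convex in $u$, is at least $u$, and equals $e^{-S}v$ at $u=0$. Its left derivative in $u$ is therefore at least $1-e^{-S}v/u\ge1-3e^{-S}$. By Lemma 7, the objective in (1) has left derivative at least
$$bSe^{-S/16}/4-3\rho e^{-S}>0,$$
which contradicts optimality.

If $\kappa_0=0$, Lemma 7 gives $u>0$ and $\partial_uJ_{\mathbb D}>0$ at every model of regret at most $\rho/10$. Decreasing $u$ slightly then lowers $J_{\mathbb D}$ without raising $\Omega$, so no such model is a minimizer. ∎

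The estimates above integrate pointwise inequalities against five masses and hold with room to spare. The masses may therefore be perturbed to rational values, which makes $\mathbb D$ the empirical distribution of a finite dataset.

Taking $\kappa_0=\min\{\kappa,1\}$, Theorems 2 and 3 show that the largest regret of $\hat\theta_\kappa$ over instances with $r^*\le r$ has order exactly $\Phi_\kappa(r)$. This holds uniformly for $\kappa$ in compact subsets of $(0,\infty)$. Taking $\kappa_0=0$ shows that ridge, lasso, and elastic-net penalties cannot guarantee better than order $r\sqrt{\log(1/r)}$, however they are tuned.

## 6 Examples

### 6.1 Training Without Regularization

Let $p=1$, $\rho<1/4$, and $0<\epsilon\le1/\log(1/\rho)$. Put masses $1-3\rho$, $2\rho$, and $\rho$ at the points $1$, $\epsilon$, and $-\epsilon$. The model $\theta=\log(1/\rho)$ has training loss at most $5\rho$. Since losses are nonnegative, (2) gives $r^*\le\rho(5+\log(1/\rho))$, which tends to zero with $\rho$.

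The training loss is coercive and strictly decreasing up to $(\log2)/\epsilon$, so $\hat\theta_0\ge(\log2)/\epsilon$. Lemma 1 with $\theta'=0$ gives
$$\mathfrak R(\hat\theta_0)\ge(\rho/\epsilon-1)\log2.$$
Letting $\epsilon\to0$ proves the first row of the table in Section 1.

### 6.2 Comparison with the Lipschitz Bound

Put masses $\psi(-1)$ and $\psi(1)$ at the points $1$ and $-1$, so that $J_{\mathbb D}'(1)=0$. For $\mathbb P\in\mathcal B$, we have $|J_{\mathbb P}'(1)|\le2\rho$. When $\rho\le1/4$, at least half of the mass remains within $1/2$ of $\pm1$, so $J_{\mathbb P}''$ is bounded below by a positive constant on $[0,2]$.

For small $\rho$, it follows that $\theta_{\mathbb P}=1+O(\rho)$ and $r^*=O(\rho^2)$. The bound $2\rho\|\theta_{\mathbb P}\|_*$ of Section 2 is then at least of order $\sqrt{r^*}$, so Theorem 2 cannot be deduced from it.

## 7 Conclusions and Future Work

On every dataset, regularized logistic regression comes within a logarithmic factor of the best linear model that can be chosen from knowledge of the Wasserstein ball. At the distributionally-robust weight, this factor cannot be reduced. Any fixed positive fraction of that weight reduces it to its square root, and no monotone penalty does better in the worst case. These statements concern the worst-case ratio and do not say that the smaller weight wins on each dataset. We have not optimized the constants or the factor $\kappa^{-1}+\kappa^3$.

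It would be interesting to extend the analysis to multiclass models, to bounded feature domains with a fixed price for label flips, and to learners who also know what fraction of the records was inserted.
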